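# A Short Proof of the Capacity Theorem for Data Embedding in Coding DNA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data can be embedded in coding DNA by choosing among codons that translate into the same amino acid. Balado's theorem states that, under Kimura substitution mutations, the embedding rate is maximised over all host distributions by a deterministic one that maximises the entropy of the mutated codon. We prove this theorem, for all values of the model parameters, with one chain of elementary entropy inequalities. The proof covers both the unrestricted Gel'fand–Pinsker rate and the reduced rate used in the original analysis. As a separate complement, we prove that serine is an optimal host when the mutation rate per stage is at most $3/4$ and a transition is at least as likely as each transversion. We also show that the restriction on the mutation rate cannot simply be dropped.

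## I. Introduction

The redundancy of the genetic code makes it possible to write a message into a gene without changing the protein that it encodes. The encoder knows the amino acid sequence of the host, whereas the decoder only sees a mutated DNA strand. This is therefore a problem of communication with side information at the encoder, in the sense of Gel'fand and Pinsker [2]. Balado [1] studied it under Kimura's mutation model [3]. His main result [1, Theorem 1] is that the best host distribution is concentrated on a single amino acid.

The argument in [1] has two stages. It first identifies the Gel'fand–Pinsker auxiliary variable with the embedded codon. It then derives Lagrange conditions for the host distribution and concludes by inspection that their solutions are deterministic. We know of no other proof. (We refer throughout to the January 2011 text of [1], and have not consulted the later journal version.)

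In this paper we show that neither stage is needed. Revealing the host to the decoder can only help. The rate is then an average over amino acids, which is at most its largest term. If the host is deterministic there is nothing to reveal, and so the bound is attained.

The comparison with an informed decoder is a standard device, and the calculation behind it appears, for instance, in Cover and Chiang [4, Corollary 1, Case 4]. Our contribution is to observe that it settles the theorem. We also examine the statement, checked numerically in [1], that the best amino acid is serine. That question plays no part in the proof of the theorem and is treated in the Appendix.

## II. Preliminary Concepts and Assumptions

The set of bases is $\mathcal X=\{\mathrm{A,C,T,G}\}$. It is partitioned into two categories, the purines $\mathcal R=\{\mathrm{A,G}\}$ and the pyrimidines $\mathcal Y=\{\mathrm{C,T}\}$. The genetic code partitions the set $\mathcal X^3$ of codons into 21 sets $\mathcal S_\xi$, one for each amino acid $\xi$. As in [1], the stop symbol *Stp* is counted as an amino acid. The embedder may replace a host codon by any codon in the same set.

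**Notation.** $X'$ is the host amino acid, $\mathbf Y\in\mathcal S_{X'}$ is the embedded codon, and $\mathbf Z$ is its mutated version. $H$ and $I$ denote entropy and mutual information in bits, $h$ is the binary entropy function, and pmf stands for probability mass function.

### A. Mutation channel model

Let $0\le q\le1$ and $0\le\gamma\le3/2$. In one mutation stage a base behaves as follows:

- It is unchanged with probability $1-q$.
- It becomes the other base in its category (a *transition*) with probability $(1-2\gamma/3)q$.
- It becomes each base in the opposite category (a *transversion*) with probability $\gamma q/3$.

Let $\Pi$ be the corresponding $4\times4$ matrix. Bases mutate independently through $m\ge1$ stages, so the channel from $\mathbf Y$ to $\mathbf Z$ has matrix $\Pi^m\otimes\Pi^m\otimes\Pi^m$. By the symmetry of the model, the rows of this matrix are permutations of one another. Writing $\eta$ for their common entropy, we have

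$$H(\mathbf Z\mid\mathbf Y)=\eta\qquad\text{for every pmf of }\mathbf Y.\tag{1}$$

## III. Capacity Analysis

### A. Achievable Rate

As in [1], the rate for a host distributed as $X'$ is given by the Gel'fand–Pinsker expression

$$R_{\mathrm c}^{X'}=\sup\;\bigl[I(U;\mathbf Z)-I(U;X')\bigr].\tag{2}$$

The supremum is over all finite-valued auxiliary variables $U$ and all pmfs $p(u,\mathbf y\mid x')$ with $\mathbf Y\in\mathcal S_{X'}$. The channel acts on $\mathbf Y$ alone, so $(X',U)\to\mathbf Y\to\mathbf Z$ is a Markov chain.

Since a codon determines its amino acid, the choice $U=\mathbf Y$ gives the reduced rate with which [1] works:

$$\widetilde R_{\mathrm c}^{X'}=\max_{p(\mathbf y\mid x')}\;\bigl[I(\mathbf Y;\mathbf Z)-H(X')\bigr].\tag{3}$$

We do not assume that (2) and (3) are equal.

### B. Capacity

Capacity is defined as $C_{\mathrm c}=\sup_{p(x')}R_{\mathrm c}^{X'}$. For each amino acid $\xi$, let

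$$H_\xi=\max\{H(\mathbf Z):\ \text{the pmf of }\mathbf Y\text{ is supported in }\mathcal S_\xi\}.$$

This is the largest output entropy available with the deterministic host $X'=\xi$. The maximum exists by continuity and compactness.

**Theorem 1** (Balado). *For all $q$, $\gamma$ and $m$, capacity is achieved by the deterministic pmf of $X'$ that maximises $H(\mathbf Z)$. That is, if $\xi^*$ maximises $H_\xi$, then*

$$C_{\mathrm c}=R_{\mathrm c}^{\xi^*}=H_{\xi^*}-\eta\quad\text{bits/codon}.$$

*The same holds if the rate is defined by (3) instead of (2).*

*Proof.* For any host and any admissible $(U,\mathbf Y)$,

$$
\begin{aligned}
I(U;\mathbf Z)-I(U;X')&\le I(U;\mathbf Z,X')-I(U;X')\\
&=H(\mathbf Z\mid X')-H(\mathbf Z\mid U,X')\\
&\le H_{\xi^*}-\eta .
\end{aligned}\tag{4}
$$

The equality is the chain rule, both sides being $I(U;\mathbf Z\mid X')$. In the last step, $H(\mathbf Z\mid X')$ is an average of terms $H(\mathbf Z\mid X'=\xi)\le H_\xi\le H_{\xi^*}$, and $H(\mathbf Z\mid U,X')\ge H(\mathbf Z\mid U,X',\mathbf Y)=\eta$ by the Markov property and (1).

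Now take $X'=\xi^*$, let $\mathbf Y$ attain $H_{\xi^*}$, and put $U=\mathbf Y$. The left side of (4) is then $H(\mathbf Z)-\eta=H_{\xi^*}-\eta$. This choice is admissible in both (2) and (3), which proves both statements. ∎

**Remarks.**

1) *Other maximisers.* By (1), the functional in (3) equals

$$H(\mathbf Z\mid X')-\eta-H(X'\mid\mathbf Z).\tag{5}$$

Hence it can reach $C_{\mathrm c}$ only if $H(X'\mid\mathbf Z)=0$. When $0<q<1$ and $0<\gamma<3/2$, every codon can mutate into every other, and this forces $X'$ to be deterministic. In that range we thus recover the further assertion in the appendix of [1] that *only* deterministic hosts maximise (3). Some restriction is needed here: as noted in [1], for $q=0$ every pmf on $\{\mathrm{Ser,Leu,Arg}\}$ is optimal.

2) *The two rates can differ.* Let $0<q<1$ and $0<\gamma<3/2$, and let $X'$ be uniform on $\{\mathrm{Ala,Gly}\}$. The codon sets are $\{\mathrm{GC}\}\times\mathcal X$ and $\{\mathrm{GG}\}\times\mathcal X$. Taking $U$ to be the third base, uniform and independent of $X'$, gives $R_{\mathrm c}^{X'}\ge2-\eta/3$. On the other hand, $H_{\mathrm{Ala}}=H_{\mathrm{Gly}}=2+2\eta/3$ and $H(X'\mid\mathbf Z)>0$, so (5) gives $\widetilde R_{\mathrm c}^{X'}<2-\eta/3$. Thus the identification $U=\mathbf Y$ made in [1] can lose rate for a given host. Theorem 1 shows that it loses nothing at capacity.

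Theorem 1 does not say which amino acid is $\xi^*$. Numerical evidence is reported in [1] that it is serine for all $\gamma\le1$, $m$ and $q$. The next result confirms this for $q\le3/4$ and shows that it is not true for all $q$.

**Proposition 1.**

*(a) If $\gamma\le1$ and $q\le3/4$, then $C_{\mathrm c}=H_{\mathrm{Ser}}-\eta$ for every $m$.*

*(b) If $\gamma=3/5$, $q=1$ and $m=1$, then $H_{\mathrm{Leu}}>H_{\mathrm{Ser}}$.*

*Proof.* See the Appendix. ∎

## IV. Conclusions

The optimality of a deterministic host follows from the chain (4), without optimality conditions and without determining the best auxiliary variable for a general host. The argument uses the Kimura model only through (1), and the genetic code only as a partition of the codons. Their finer structure matters only when one asks which amino acid is best. Determining the unrestricted rate (2) for a general host is a separate problem, which we have not addressed.

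## Appendix

### A. Optimality of serine

We prove Proposition 1(a). In the order A, C, T, G, the symmetry of the model gives

$$\Pi^m=\begin{bmatrix}a&c&c&b\\c&a&b&c\\c&b&a&c\\b&c&c&a\end{bmatrix},\qquad a+b+2c=1.$$

The vectors $[1,-1,-1,1]$ and $[1,0,0,-1]$ are eigenvectors of $\Pi$, with eigenvalues $\lambda=1-4\gamma q/3$ and $\mu=1-2(1-\gamma/3)q$. Hence $a+b-2c=\lambda^m$ and $a-b=\mu^m$. Under our hypotheses,

$$\lambda-\mu=2q(1-\gamma)\ge0,\qquad \lambda+\mu=2-2q(1+\gamma/3)\ge0.$$

Thus $|\mu|\le\lambda$, and so $c\le\min(a,b)$. Relabelling all outputs by $\mathrm A\leftrightarrow\mathrm G$, $\mathrm C\leftrightarrow\mathrm T$ exchanges $a$ and $b$ without changing any mutual information. We may therefore assume that $c\le b\le a$.

*Reduction to two sets.* For a set $\mathcal S$ of words of equal length, let $K(\mathcal S)$ be the largest mutual information between an input in $\mathcal S$ and its mutated version. In particular, $K(\mathcal S_\xi)=H_\xi-\eta$.

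Passing to a subset cannot increase $K$. By data processing, neither can deleting a position. Moreover, $K$ is unchanged if we delete a constant position, or relabel one position by a permutation that preserves the partition $\{\mathcal R,\mathcal Y\}$.

For $v\in\{\mathrm C,\mathrm G\}$ define

$$\mathcal T_v=(\{\mathrm A\}\times\mathcal X)\cup(\{v\}\times\mathcal R).$$

The standard genetic code gives the following comparisons.

| $\xi$ | $\mathcal S_\xi$ | Position deleted | Result, up to relabelling |
|---|---|---|---|
| Ser | $(\{\mathrm{TC}\}\times\mathcal X)\cup(\{\mathrm{AG}\}\times\mathcal Y)$ | first | $\mathcal T_{\mathrm C}$ |
| Arg | $(\{\mathrm{CG}\}\times\mathcal X)\cup(\{\mathrm{AG}\}\times\mathcal R)$ | second (constant) | $\mathcal T_{\mathrm C}$ |
| Leu | $(\{\mathrm{CT}\}\times\mathcal X)\cup(\{\mathrm{TT}\}\times\mathcal R)$ | second (constant) | $\mathcal T_{\mathrm G}$ |
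| *Stp* | $\{\mathrm{TAA,TAG,TGA}\}$ | first (constant) | subset of $\mathcal T_{\mathrm G}$ |
| any other | codons sharing their first two bases | first (constant) | subset of $\mathcal T_{\mathrm G}$ |

Hence $K(\mathcal S_{\mathrm{Ser}})\ge K(\mathcal T_{\mathrm C})$, and every other amino acid has $K(\mathcal S_\xi)\le\max\{K(\mathcal T_{\mathrm C}),K(\mathcal T_{\mathrm G})\}$. It remains to show that $K(\mathcal T_{\mathrm G})\le K(\mathcal T_{\mathrm C})$.

*Comparison of the two sets.* We use the standard method of channel degradation. Write $b=\theta c+(1-\theta)a$ with $\theta\in[0,1]$, and put

$$\mathbf r=[(1-\theta)a,\ c,\ c,\ (1-\theta)a].$$

The entries of $\mathbf r$ sum to $1-\theta(a+c)$. Given an input in $\mathcal T_{\mathrm C}$, process the first output base as follows. If it is A, report A with probability $\theta$. If it is C, report G with probability $\theta$. In all remaining cases, report a base drawn from the pmf proportional to $\mathbf r$.

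The remaining cases have probability $1-\theta(a+c)$ whether the first input base is A or C. For these two inputs the reported base therefore has the respective pmfs

$$\theta[a,0,0,c]+\mathbf r=[a,c,c,b],\qquad\theta[c,0,0,a]+\mathbf r=[b,c,c,a].$$

These are rows A and G of $\Pi^m$. So the processing turns the channel with inputs $\mathcal T_{\mathrm C}$ into the channel with inputs $\mathcal T_{\mathrm G}$, and data processing gives $K(\mathcal T_{\mathrm G})\le K(\mathcal T_{\mathrm C})$. Serine thus maximises $H_\xi$, and Theorem 1 applies. ∎

### B. A case in which leucine is better

We prove Proposition 1(b), where $(a,b,c)=(0,3/5,1/5)$. The comparison with an erasure channel used below is an instance of a result of Geng *et al.* [6].

After relabelling the third base of serine, a codon of either amino acid is a pair $(B,Y_3)\in(\{0\}\times\mathcal X)\cup(\{1\}\times\mathcal R)$. Here $B$ selects the first two bases and $Y_3$ is the third. Let $V$ and $Z_3$ be the corresponding outputs. Since bases mutate independently,

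$$I(\mathbf Y;\mathbf Z)=I(Y_3;Z_3)+I(B;V\mid Z_3),\tag{6}$$

and conditioning on $Z_3$ does not change the channel from $B$ to $V$.

For leucine this channel is equivalent to an erasure channel with erasure probability $2/5$. The last term of (6) is then $\frac35H(B\mid Z_3)$.

For serine, each of the first two bases reveals $B$ with probability $1/5$, and otherwise acts as a binary symmetric channel (BSC) with crossover probability $1/4$. Together they reveal $B$ with probability $9/25$, act as a BSC with crossover probability $1/10$ with probability $2/5$, and otherwise give no information. The case that occurs is independent of $B$ and is visible from $V$.

Mrs. Gerber's lemma [5] states that the output entropy of a BSC with crossover probability $\delta$ is a convex function of its input entropy $t\in[0,1]$. Its endpoint values are $h(\delta)$ and $1$, so the mutual information is at most $(1-h(\delta))t$. For serine, the last term of (6) is therefore at most $\kappa H(B\mid Z_3)$, where

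$$\kappa=\tfrac9{25}+\tfrac25\bigl(1-h(1/10)\bigr)<\tfrac35,$$

because $h(1/10)>2/5$.

Take a pmf of $(B,Y_3)$ that is optimal for serine. If $H(B\mid Z_3)>0$, the same pmf gives strictly more information for leucine. Otherwise $K(\mathcal S_{\mathrm{Ser}})=I(Y_3;Z_3)\le2-\eta/3$. Leucine exceeds this value when $Y_3$ is uniform and $B$ is a fair bit on the event $Y_3\in\mathcal R$. In both cases $H_{\mathrm{Leu}}>H_{\mathrm{Ser}}$. ∎
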